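# Single-machine Scheduling with Family Setup Times: Lower Bounds That a Constant Speed-up Attains

Claude

*Autonomous unpublished manuscript*

We study nonpreemptive single-machine scheduling with release dates, due dates, and sequence-independent family setup times, where the objective is the maximum lateness. We give a polynomial-time algorithm that computes a lower bound on the optimum, together with a schedule that attains this bound once all processing and setup times are divided by an absolute constant. If all release dates are zero, the processing times can stay unchanged, and it suffices to divide the setup times by 418. The second method also gives a polynomial-time 104-approximation for minimizing total setup cost subject to deadlines, when release dates are zero and setups take no time. For general release dates, unless P = NP, the processing times cannot stay unchanged and the setup times must be divided by at least 2. Our constants are large, but they depend neither on the number of families nor on the data.

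*(Scheduling; Maximum Lateness; Family Setup Times; Lower Bounds; Setup Jobs; Resource Augmentation)*

## 1. Introduction

A planner who quotes due dates must know how much machine capacity will be lost to setups. That loss depends on the batches, and the batches depend on the due dates. A bound that ignores setups may therefore promise far too much, whereas charging a setup to every job may overstate the workload by an arbitrarily large factor.

We consider the following problem. A machine, available from time 0, must process $n$ jobs, one at a time and without interruption. Job $j$ has a processing time $p_j>0$, a release date $r_j\ge 0$, a due date $d_j$, and a family $f(j)$. A setup of length $s_f\ge 0$ must precede each *batch*, that is, each run of consecutive jobs of family $f$. A setup may take place before these jobs are released, and an idle machine keeps its setup. All data are integers. If job $j$ completes at time $C_j$, then the maximum lateness is $L_{\max}=\max_j(C_j-d_j)$. We write $L^*(I)$ for its minimum on an instance $I$.

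The problem is NP-hard without setups (Lenstra, Rinnooy Kan and Brucker 1977). It is also NP-hard without release dates (Bruno and Downey 1978), even in the strong sense (Cheng, Ng and Yuan 2003). Schutten, Van de Velde and Zijm (1996) obtained lower bounds by identifying unavoidable setups and turning them into *setup jobs*. In their experiments, this closed about half of the gap between the preemptive bound and the optimum. We ask whether a polynomial-time bound can account for a fixed share of the setups on *every* instance.

A performance ratio is of no use here, since it is NP-hard to decide whether $L^*(I)\le 0$. We measure the error in machine capacity instead, in the manner of Kalyanasundaram and Pruhs (2000). Let $I(\alpha,\beta)$ be the instance $I$ with its processing times divided by $\alpha\ge1$ and its setup times divided by $\beta\ge1$. An *$(\alpha,\beta)$-bound* is a polynomial-time algorithm that computes an integer $lb$ and a schedule $\sigma$ for $I(\alpha,\beta)$ such that
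$$L_{\max}(\sigma)\le lb\le L^*(I).$$
Thus $lb$ is a valid lower bound, and it is at least the optimum of the accelerated instance.

We prove that the general problem has a $(c,c)$-bound for an absolute constant $c$ (Theorem 3). Both accelerations are needed: unless P = NP, there is no such bound with $\alpha=1$ or with $\beta<2$ (Theorem 7). For zero release dates, we obtain a $(1,418)$-bound (Theorem 6). Along the way, we give a 104-approximation for the changeover cost problem of Bruno and Downey (Theorem 5). In that problem, release dates are zero, deadlines must be met, and each batch incurs a family-dependent cost instead of a setup time.

We know of no earlier polynomial-time constant guarantee of any of these three kinds. Without setups, constant speed suffices by the work of Bansal et al. (2007), and Im et al. (2015) reach speed $2+\varepsilon$ in quasi-polynomial time. Khandekar et al. (2012) obtain constant speed for preemptive jobs with individual setups, which cannot be shared between jobs. Frederickson and Wittman (2012) approximate the speed needed to visit sites within time windows of equal or comparable lengths. For family setups without release dates, the algorithm of Monma and Potts (1989) is exponential in the number of families. The approximation scheme of Woeginger (1998) concerns delivery times, so its error grows with the length of the whole schedule. For the changeover cost problem with equal costs, Kress, Barketau and Pesch (2018) achieve a ratio equal to the number of families.

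For general release dates, our key step is to cut the time axis into cells that can be scheduled almost independently. The construction is Whitney's (1934) decomposition, applied to the time windows. It rests on an observation of Bansal et al. (2007): no job can be processed throughout the window of another. Some jobs have no room for a setup in their windows, and in §2 we reserve machine time for them. In §3, we define the cells and derive setup jobs from a linear program. The slicing used there comes from broadcast scheduling (see Gandhi et al. 2004).

In §4, we treat zero release dates. There we combine knapsack-cover inequalities (Carr et al. 2000) with a local-ratio argument in the style of Bar-Noy et al. (2001). Bansal and Batra (2021) solve a related covering problem in which contributions add up; ours do not add up within a family. Section 5 contains the hardness results, and §6 concludes.

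## 2. Derivation of the Reserved Periods

In §2.1, we pass from due dates to deadlines. In §2.2, we find periods during which the machine is necessarily committed to one family.

### 2.1. Preliminaries

For an integer $L$, give job $j$ the deadline $\bar d_j=d_j+L$ and the *window* $W_j=[r_j,\bar d_j]$. A schedule is *on time* if it processes each job within its window. An *$(\alpha,\beta)$-test* is a polynomial-time algorithm that either returns an on-time schedule for $I(\alpha,\beta)$ or *rejects*. It may reject only if $I$ has no on-time schedule.

**OBSERVATION 1.** *An $(\alpha,\beta)$-test yields an $(\alpha,\beta)$-bound.*

Indeed, the test must reject $L=r_1-d_1$, and it must accept the maximum lateness of any schedule for $I$. Bisection finds an accepted integer $lb$ such that $lb-1$ is rejected. Since $L^*(I)$ is an integer, $lb\le L^*(I)$.

From now on, the windows are fixed. We reject if $|W_j|<p_j$ for some $j$. If $I$ has an on-time schedule, we fix one, $\sigma^*$, in which all starting times are integers and each setup immediately precedes the first job of its batch. Statements about $\sigma^*$ are asserted only when it exists.

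The *span* of a batch of $\sigma^*$ is the closed interval from the start of its setup to the completion of its last job. Spans have disjoint interiors. A *gap* is a closed interval whose interior contains no window. Every part of a setup, or of the execution of one job, in $\sigma^*$ is a gap.

In §§2 and 3, we multiply all data by 8, so that
$$\lambda_f=s_f/8$$
is an integer. We also use a $(c_0,c_0)$-test for instances without setup times, which we call the *basic test*. The proof of Theorem 3 supplies one.

### 2.2. Anchored Jobs

For each family $f$, we build a set $K_f$ that is a finite union of closed intervals. Its components are the *periods* of $f$. The sets start empty and only grow. We maintain the following invariant.

> **(R)** For each period $[u,v]$ of family $f$, the interval $[u-6\lambda_f,v]$ lies in the span of a single batch of family $f$ in $\sigma^*$.

A job $j$ of a family $f$ with $s_f>0$ is *anchored* if $W_j$ contains no gap of length $\lambda_f$ whose interior avoids all $K_g$ with $g\ne f$. An anchored job remains anchored when the sets grow.

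**LEMMA 1.** *Suppose that (R) holds, and let $j$ be an anchored job of family $f$. Then $p_j<\lambda_f$, and the span of its batch contains $[r_j-7\lambda_f,\,C_j(\sigma^*)]$.*

PROOF. By (R), the interior of this span avoids all $K_g$ with $g\neq f$. The execution of $j$ is a gap in $W_j$, so $p_j<\lambda_f$. If the setup of the batch ended at or after $r_j+\lambda_f$, its last $\lambda_f$ time units would also be a gap in $W_j$. It therefore ends earlier, and so it starts before $r_j-7\lambda_f$. □

**LEMMA 2.** *In polynomial time, we can either reject or compute sets $K_f$ with the following properties, where anchoring refers to these final sets.*

*(a) Invariant (R) holds. All periods lie in $[0,\infty)$ and have disjoint interiors.*

*(b) Each period of $f$ is longer than $\lambda_f$ and begins at $r_k-\lambda_f$ for some anchored job $k$ of $f$. Distinct periods of $f$ are at least $4\lambda_f$ apart.*

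*(c) The anchored jobs have an on-time schedule $\pi$, without setups and at speed $c_0$, such that $[r_j-\lambda_{f(j)},\,C_j(\pi)]\subseteq K_{f(j)}$ for each of them.*

PROOF. We work in rounds. A round determines the currently anchored jobs and divides those of each family $f$ into groups, from left to right.

Let $a_1<\dots<a_q$ be the release dates of the anchored jobs of $f$ not yet grouped in this round, and let $a_{q+1}=\max_j\bar d_j$. For an integer $e>a_1$, let $A(e)$ be the following instance without setups. Its jobs are the anchored jobs of $f$ released in $[a_1,e)$, and their deadlines are $\min\{\bar d_j,e\}$.

By Lemma 1, $a_1$ lies in the interior of a span of family $f$. Let $e^*$ be the end of that span. The same lemma shows that all jobs of $A(e^*)$ belong to the corresponding batch. Hence $A(e^*)$ has an on-time schedule.

Find the smallest $i$ for which the basic test accepts $A(a_{i+1})$, and reject if there is none. By bisection, find an accepted $e\in(a_i,a_{i+1}]$ such that $e-1$ is rejected or equals $a_i$. Within each range $(a_l,a_{l+1}]$, the job set is fixed, so the existence of an on-time schedule is monotone in $e$. It follows that rejection is correct, and that otherwise $e\le e^*$.

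The jobs of $A(e)$ form the next group, which the basic test has scheduled within $[a_1,e]$. Add $[a_1-\lambda_f,e]$ to $K_f$, and fill every space shorter than $4\lambda_f$ between periods of $f$. The added interval satisfies the condition in (R), by Lemma 1. If two intervals satisfy that condition and are less than $4\lambda_f$ apart, then their extensions to the left overlap, so they lie in the same span. Thus (R) is preserved.

We stop when a round creates no new anchored job, which happens within $n$ rounds. We reject if the second sentence of (a) fails; this is correct by (R). Property (b) holds by construction, and the schedules of the last round form $\pi$. □

## 3. A Lower Bound for General Release Dates

We now replace the scheduling problem by an assignment problem. We define it in §3.1, show in §3.2 that it is a relaxation, and round its linear program in §3.3.

### 3.1. The Cells

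An *obstacle* is a window or an endpoint of a period. An interval is *clear* if its interior contains no obstacle. For an interval $Q$, let $hQ$ be the closed interval with the same midpoint and $h$ times the length. A dyadic interval has the form $[i2^k,(i+1)2^k)$ with $i,k\in\mathbb Z$.

A *cell* is a maximal dyadic interval $Q$ for which $5Q$ is clear. Cells are disjoint. Every dyadic $Q$ with $5Q$ clear lies in a cell, since its large ancestors fail the condition. A cell either lies within a period or avoids all periods. In the second case, we call it *public*.

**LEMMA 3.** *(a) Each cell $Q$ has an adjacent cell on either side. These neighbors have lengths between $|Q|/2$ and $2|Q|$. They are public if $Q$ is, and otherwise they lie in the same period as $Q$.*

*(b) The midpoint of a clear interval $G$ of positive length lies in a cell $Q$ with $|Q|>|G|/12$.*

*(c) If moreover $G\subseteq W_j$, then $W_j$ contains a neighbor $H$ of $Q$. We have $|H|>|G|/24$, and the midpoint of $G$ lies in $5H$.*

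PROOF. (a) An adjacent dyadic interval $Q'$ of length $|Q|/2$ satisfies $5Q'\subseteq5Q$. It therefore lies in a cell, and that cell is adjacent to $Q$. The upper bound follows by symmetry. The last assertion holds because the closure of a cell contains no endpoint of a period.

(b) Take a dyadic interval $Q'$ that contains the midpoint and satisfies $|G|/12<|Q'|\le|G|/6$. Then $5Q'\subseteq G$, so $Q'$ lies in a cell.

(c) The window meets $Q$ but does not lie in the interior of $5Q$. It thus extends at least $2|Q|$ beyond one end of $Q$, and it contains the neighbor on that side. The remaining claims follow from (a) and (b). □

If $P$ is the dyadic parent of a cell, then $5P$ contains an obstacle. There are $O(n)$ obstacles, so there are $O(n)$ cells of any one length, and they are easily listed.

A cell $Q$ is *large for $f$* if $|Q|\ge\lambda_f/48=s_f/384$. It is *open to $f$* in either of two cases:

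- it is public and large for $f$;
- it lies in a period $[u,v]$ of $f$ and starts no earlier than $u+\lambda_f/48$.

A cell in a period starts at least $2|Q|$ after the period does. Hence, a cell that is large for $f$ and lies in a period of $f$ is open to $f$.

An *assignment* gives each job a cell that lies in its window and is open to its family. The *load* of a cell is the total processing time of its jobs. For a public cell, we add $s_f$ for each family $f$ present in it. The *congestion* is the largest ratio of a cell's load to its length.

**OBSERVATION 2.** *If $c\ge384$, then an assignment of congestion at most $c$ yields an on-time schedule for $I(c,c)$.*

To see this, process the jobs of each public cell within that cell, one batch per family. At the start of each period of $f$, perform one setup, which takes at most $\lambda_f/48$ time units. Then process the jobs of the period in their cells, with no further setups.

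### 3.2. Validity of the Relaxation

**THEOREM 1.** *If $I$ has an on-time schedule, then there is an assignment of congestion at most $\kappa=29c_0+6000$. If all setup times are zero, we may take $\kappa=29$.*

PROOF. We use the following fact twice.

> **(F)** Let $G$ be an interval of length at most $\lambda_f$ in a span of family $f$. Then any window in the interior of $G$ belongs to an anchored job of $f$.

This holds because such a job is processed within the span and has a window shorter than $\lambda_f$.

*Step 1: Home cells.* We choose a clear interval $G_j\subseteq W_j$ for each job $j$. Write $f=f(j)$.

If $j$ is anchored, let $G_j$ be its execution in $\pi$. This interval lies in a period of $f$ and is shorter than $\lambda_f$. By (F), a window in its interior would belong to another anchored job, which is impossible because $\pi$ is on time. So $G_j$ is clear.

If $j$ is not anchored, consider its execution $E_j$ in $\sigma^*$. It is a gap, and its interior meets only periods of $f$. Suppose that the left endpoint $r_k-\lambda_f$ of such a period lies in the interior of $E_j$. Then $k$ is processed after $j$. We must have $C_j(\sigma^*)<r_k+\lambda_f$, for otherwise $[r_k,r_k+\lambda_f]\subseteq E_j\cap W_k$ would show that $k$ is not anchored. All such left endpoints thus lie in the last $2\lambda_f$ time units of $E_j$, so there is at most one. Consequently, the interior of $E_j$ contains at most three endpoints of periods. Let $G_j$ be a longest clear subinterval of $E_j$. Then $|G_j|\ge p_j/4$.

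Let $\mu_j$ be the midpoint of $G_j$. Lemma 3(c) gives a cell $H_j\subseteq W_j$, the *home* of $j$, which is public or lies in a period of $f$. Since $\mu_j\in5H_j$ and $|G_j|<24|H_j|$, we have $G_j\subseteq29H_j$. The intervals taken from $\pi$ do not overlap each other, and neither do those taken from $\sigma^*$. Hence, the jobs with home $Q$ have total processing time at most $29(c_0+4)|Q|$.

We assign $j$ to its home if that cell is open to $f$. Otherwise, we call $j$ *displaced*. Jobs with $s_f=0$ are not displaced, and by Lemma 2(c), neither are anchored jobs.

Consider the families assigned so far to a public cell $Q$. In $\sigma^*$, each of them is being processed at some time $\mu_j\in5Q$. All but the earliest therefore have a complete setup within $5Q$. The earliest has a setup time of at most $384|Q|$. These setups add at most $389|Q|$ to the load.

*Step 2: Moving the displaced jobs.* Let $j$ be a displaced job of family $f$. Its home is not large for $f$, so
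$$p_j<96|H_j|<2\lambda_f .$$
If its home lies in a period $[u,v]$, then the home starts before $u+\lambda_f/48$, and so $\mu_j<u+\lambda_f$. Thus $\mu_j$ lies either outside all periods or within the first $\lambda_f$ time units of a period of $f$.

Since $j$ is not anchored, $W_j$ contains a gap of length $\lambda_f$ whose interior avoids the periods of other families. By Lemma 2(b), this interior contains at most one endpoint of a period. The gap therefore has a clear subinterval of length $\lambda_f/2$. By Lemma 3(c), $W_j$ contains a cell that is large for $f$ and open to $f$. Assign $j$ to such a cell, chosen so that no other such cell lies between it and $H_j$.

*Step 3: The load of the displaced jobs.* Fix a cell $Q$, one of its two sides, and an integer $k$. Let $D$ be the set of displaced jobs $i$ with $2^k\le\lambda_{f(i)}<2^{k+1}$ that were moved to $Q$ from that side. Suppose that $D\neq\emptyset$. Let $j\in D$ have the largest midpoint $\mu_j$, and write $f=f(j)$ and $\lambda=\lambda_f$. We claim that $D$ adds at most $19\lambda$ to the load of $Q$.

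At most one period of $f$ meets $[\mu_j-\lambda,\mu_j]$. If there is one, let $u$ be its left endpoint; otherwise, let $u=\mu_j$. The interval $[\mu_j-\lambda,\mu_j]$ lies in the interior of the span of $j$'s batch. By (R), that span then contains $[u-\lambda,\mu_j]$.

The interior of $G=[u-\lambda,u]$ meets no period. It also contains no window, by (F), since the release dates of anchored jobs lie in periods. So $G$ is clear, and its midpoint lies in a public cell $Q'$ with $|Q'|>\lambda/12$. This cell and its two neighbors are public and longer than $\lambda/24\ge2^{k+1}/48$. They are large for, and open to, every family represented in $D$. None of them is the home of a job in $D$.

Each home $H_i$ is a neighbor of the cell containing $\mu_i$. Hence, for $i\in D$, we have $\mu_i\notin Q'$, and $H_i$ lies on the same side of $Q'$ as $\mu_i$. In particular, $H_j$ lies to the right of $Q'$. If some $H_i$ were to the left of $Q'$, then $Q'$ would separate $Q$ from $H_i$ or from $H_j$, contrary to Step 2.

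Thus $\mu_i\in(u-\lambda,\mu_j]$ for all $i\in D$, so all jobs of $D$ belong to the batch of $j$. By the restriction on midpoints in Step 2, their midpoints lie in
$$[u-\lambda,u+\lambda]\cup[\mu_j-\lambda,\mu_j].$$
Their executions in $\sigma^*$ do not overlap and are each shorter than $2\lambda$. Their total processing time is therefore at most $6\lambda+5\lambda$. One setup adds $8\lambda$, which proves the claim.

Since $Q$ is large for $f$, we have $\lambda\le48|Q|$. The values of $\lambda$ for the different $k$ sum to at most $144|Q|$. Both sides together thus add at most $2\cdot19\cdot144|Q|=5472|Q|$. The congestion is at most $29(c_0+4)+389+5472\le\kappa$.

If all setup times are zero, no job is anchored or displaced, and $G_j=E_j$. The congestion is then at most 29. □

### 3.3. Deriving the Setup Jobs

We introduce a variable $x_{jQ}\ge0$ for each job $j$ and each cell $Q\subseteq W_j$ that is open to $f(j)$ and satisfies $p_j\le\kappa|Q|$. If $Q$ is public, we also introduce $y_{f(j)Q}$. Missing variables are read as zero. The linear program is
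$$
\begin{aligned}
&\textstyle\sum_Q x_{jQ}=1 &&\text{for each job } j,\\
&x_{jQ}\le y_{f(j)Q} &&\text{for each job } j \text{ and public cell } Q,\\
&\textstyle\sum_j p_jx_{jQ}+\sum_f s_fy_{fQ}\le\kappa|Q| &&\text{for each cell } Q.
\end{aligned}\tag{1}
$$
Only cells with lengths between $1/\kappa$ and $\max_j|W_j|$ occur, so (1) has polynomial size.

We use the rounding theorem of Lenstra, Shmoys and Tardos (1990) in the following form. *Given a fractional assignment of items to bins, one can find in polynomial time an integral assignment within its support, in which each bin's load exceeds its fractional load by at most the largest size of an item fractionally assigned to it.*

**THEOREM 2.** *From a solution of (1), we can compute an assignment of congestion at most $23\kappa$ in polynomial time.*

PROOF. We may assume that $y_{fQ}=\max\{x_{jQ}: f(j)=f\}$ for each public cell $Q$. We form three kinds of items.

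(i) A job with $p_j\ge s_{f(j)}$ becomes an item of size $2p_j$, which pays for its own setup. It keeps its fractional assignment.

(ii) Any other job that has at least half of its $x$-mass within periods becomes an item of size $p_j$. We restrict its fractional assignment to the periods and rescale it by a factor of at most 2.

(iii) Let $R_f$ be the set of remaining jobs of family $f$. If it is nonempty, we pack its jobs into setup jobs as follows. For each public cell $Q$, let
$$z_{fQ}=y_{fQ}+\sum_{j\in R_f}p_jx_{jQ}/s_f .$$
Lay out segments of lengths $z_{fQ}$ on a line, in the order of the cells. Their total length is at most $2n$. Cut the line into *slices* of length $1/8$, and discard the remainder.

For $j\in R_f$, spread each $x_{jQ}$ uniformly over the segment of $Q$. The resulting density is at most 1, and the total mass exceeds $1/2$. The segments of the cells in $W_j$ form an interval. The slices that lie entirely in this interval cover all of it except a length of at most $1/4$, so they carry a mass of at least $1/4$. Rescaling by at most 4 assigns $j$ fractionally to these slices.

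Before rescaling, the density of processing time on the line is at most $s_f$. Each slice thus receives a fractional load of at most $s_f/2$. The rounding theorem assigns $R_f$ to the slices, with at most $3s_f/2$ units of processing time in each.

Each slice now becomes a setup job of size $5s_f/2$, which covers one setup and the jobs of the slice. We assign it fractionally to the cells whose segments it overlaps, in proportion to the overlap. Each of these cells is open to $f$ and lies in the windows of all jobs of the slice.

The setup jobs of family $f$ put a fractional load of at most $20s_fz_{fQ}$ on $Q$. By (1), all items together put at most $20\kappa|Q|$ on $Q$. No item fractionally assigned to $Q$ is larger than $\frac52\kappa|Q|$. A second application of the rounding theorem completes the proof. □

**THEOREM 3.** *The problem with arbitrary release dates and family setup times has a $(c,c)$-bound for an absolute constant $c<10^6$.*

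PROOF. The test runs the procedure of Lemma 2, rejects if (1) is infeasible, and otherwise applies Theorem 2 and Observation 2. Theorem 1 shows that rejection is correct.

If all setup times are zero, no job is anchored, and the basic test is never called. With $\kappa=29$, we thus obtain a basic test with $c_0=667$. For general instances, we then obtain $c=23(29c_0+6000)$. Observation 1 completes the proof. □

## 4. A Lower Bound for Zero Release Dates

In this section, all release dates are zero and the processing times are not reduced. Completing a job early may then use capacity that another family needs, so the families must be batched jointly. We describe batchings in §4.1, derive valid inequalities in §4.2, and round them in §4.3. The two applications follow in §4.4.

### 4.1. Preliminaries

Order each family by nondecreasing deadline. We write $u<v$ for this order and $u+1$ for the successor of $u$. A schedule is *regular* if it follows these orders and has no idle time. Any on-time schedule can be made regular without adding setups (Monma and Potts 1989): we repeatedly move a job to just behind a later-scheduled job that precedes it in the family order. We take $\sigma^*$ to be regular.

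Append a *sentinel* to each family. For a job or sentinel $u$, let $P_u$ be the total processing time of its predecessors in the family. Put $\ell_u=\infty$ for a sentinel, and
$$\ell_u=\min\{\bar d_u,\ell_{u+1}\}-p_u$$
for a job. In a regular on-time schedule, job $u$ starts by time $\ell_u$. We reject if some $\ell_u$ is negative. Note that
$$\ell_u-P_u\ \text{ is nondecreasing along each family.}\tag{2}$$

For a set $S$ of jobs, let $\bar S$ consist of $S$, the first job of each family, and the sentinels. Consecutive members $u<v$ of $\bar S$ define the *$S$-batch* $[u,v)$, to which we give the due date $\ell_u+P_v-P_u$. By (2), its jobs are on time if it is processed without interruption and ends by that date. Let $T$ be the set of the $O(n^2)$ possible batch due dates. With $x^+=\max\{x,0\}$, define
$$\phi_u(t)=P_u+(t-\ell_u)^+,\qquad X_S(t)=\sum_f\ \min\{\phi_u(t): u\in\bar S \text{ in family } f\}.$$

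**LEMMA 4.** *The $S$-batches that are due by time $t$ have total processing time at most $X_S(t)$.*

PROOF. Let $[u',v')$ be the last such batch of some family, so that this family contributes at most $P_{v'}$. Let $u$ be any member of $\bar S$ in the family. If $u\ge v'$, then $P_{v'}\le P_u\le\phi_u(t)$. Otherwise $u\le u'$, and (2) gives $t\ge\ell_u-P_u+P_{v'}$. Again $P_{v'}\le\phi_u(t)$. □

Both applications reduce to one problem. We are given a nonempty set $T'\subseteq T$, integer capacities $\gamma(t)$ for $t\in T'$, integer family weights $w_f\ge0$, and an integer budget $B$. Each job has the weight of its family. We seek a set $S$ of small weight with $X_S\le\gamma$ on $T'$.

For a regular schedule, let $U$ be the set of jobs that open a batch and have a predecessor in their family that precedes them immediately and is completed by time $\max T'$. A *reference schedule* is a regular on-time schedule that satisfies $w(U)\le B$ and does at most $\gamma(t)$ units of job processing by each time $t\in T'$.

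### 4.2. Deriving Setup Inequalities

Fix $S$ and $t\in T'$. For each family $f$, let $v$ be its first member of $\bar S$ with $\ell_v\ge t$, and put $Y_f=P_v$. If $v$ is the first job of the family, put $e_f=0$. Otherwise, call the $S$-batch $[u_0,v)$ *current*, and put $e_f=(Y_f-\phi_{u_0}(t))^+$. Family $f$ contributes at most $Y_f-e_f$ to $X_S(t)$.

Let $e=\max_fe_f$, and define $\rho_t$ by
$$2\rho_t=\sum_fY_f-e-\gamma(t).\tag{3}$$
If $\rho_t\le0$, then $X_S(t)\le\gamma(t)$. Otherwise, we call $t$ *overloaded*. Only the largest $e_f$ is subtracted in (3), because a schedule has only one batch in progress at time $t$.

For a job $u\notin\bar S$ in the $S$-batch $[u_0,v)$, let $a_u=\ell_{u_0}$ and $h_u=P_v-P_u$. We say that $u$ *relieves* an overloaded time $t$ if
$$a_u<t\quad\text{and}\quad\big(\,t\le\ell_u\ \text{ or }\ t+\rho_t\le\ell_u+h_u\,\big).\tag{4}$$
In that case, the batch is current, since $\ell_u+h_u\le\ell_v$. Moreover,
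$$Y_{f(u)}-\phi_u(t)=h_u-(t-\ell_u)^+\ge\min\{h_u,\rho_t\}.\tag{5}$$
By (2), all later jobs of the same $S$-batch relieve $t$ as well.

The unrelated setup jobs of Schutten et al. (1996) express that one of several families needs an extra setup. The next inequality weighs each possible extra setup by the capacity that it frees.

**LEMMA 5.** *Let $y$ be the incidence vector of the set $U$ of a reference schedule. For every $S$ and every overloaded time $t$,*
$$\sum_{u\text{ relieves }t}\min\{h_u,\rho_t\}\,y_u\ \ge\ \rho_t.\tag{6}$$

PROOF. Suppose not. Then the values $h_u$ of the jobs in $U$ that relieve $t$ sum to less than $\rho_t$. Let $Z_f$ be the processing that family $f$ has received by time $t$.

First, consider a family with no partly processed batch at time $t$. Then $Z_f=P_u$, where $u$ is the sentinel or opens a batch at or after $t$. In either case, $\ell_u\ge t$. If $Z_f<Y_f$, then $u$ lies strictly between the ends of the current batch. So $u$ belongs to $U$ and relieves $t$, and $Y_f-Z_f=h_u$. The differences $Y_f-Z_f$ of all these families thus sum to less than $\rho_t$.

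At most one family $g$ has a partly processed batch. Let $u$ open that batch. It starts by time $\ell_u$, so $Z_g\ge\phi_u(t)$. With $v$ and $u_0$ defined for $g$ as above, there are three cases.

- If $u\ge v$, then $Y_g-Z_g\le0$.
- If $u\le u_0$, then $\phi_u(t)\ge\phi_{u_0}(t)$ by (2), so $Y_g-Z_g\le e$.
- If $u_0<u<v$, then $u\in U$. Here $Y_g-\phi_u(t)<\rho_t$, since otherwise $u$ would relieve $t$ and have $h_u\ge\rho_t$.

Altogether, $\sum_f(Y_f-Z_f)<2\rho_t+e$. By (3), $\sum_fZ_f>\gamma(t)$, a contradiction. □

### 4.3. Selecting the Setups

**LEMMA 6.** *Fix $S$. Suppose that $y\ge0$ satisfies (6) for every overloaded time. Suppose also that, in each $S$-batch, the jobs outside $\bar S$ have total $y$-value at most $1/24$. Then we can compute in polynomial time a set $A$ with $w(A)\le80\,w\cdot y$ and $X_{S\cup A}\le\gamma$ on $T'$.*

PROOF. Let $\hat h_u$ be $h_u$ rounded down to a power of two. Given a set $A$ and an overloaded time $t$, the *score* of an $S$-batch is the largest value of $\min\{\hat h_u,\rho_t\}$ among its jobs $u\in A$ that relieve $t$. The score is zero if there is no such job. We say that $A$ *covers* $t$ if the scores sum to at least $3\rho_t$.

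It suffices to cover all overloaded times. Indeed, only current batches have a positive score, and each family has at most one. Set aside a family with $e_f=e$. The other scores still sum to at least $2\rho_t$, so (5) and (3) give $X_{S\cup A}(t)\le\sum_fY_f-e-2\rho_t=\gamma(t)$.

*The algorithm.* Start with $A=\emptyset$. In step $i$, choose an uncovered time $t_i$ with the largest value of $\rho_{t_i}$. Put $c_i(u)=\min\{\hat h_u,\rho_{t_i}\}$ if $u$ relieves $t_i$ and has not been chosen yet, and put $c_i(u)=0$ otherwise.

Rounding loses at most half of the left-hand side of (6). The jobs already chosen account for at most $1/24$ times the sum of the scores. Hence
$$c_i\cdot y\ \ge\ \tfrac12\rho_{t_i}-\tfrac3{24}\rho_{t_i}=\tfrac38\rho_{t_i}.\tag{7}$$
Take the largest $\varepsilon_i\ge0$ such that $\sum_{l\le i}\varepsilon_lc_l\le w$ componentwise. Add to $A$ a job with $c_i(u)>0$ for which equality holds.

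After at most $n$ steps, all times are covered. Now scan the chosen jobs in reverse order, and delete each one whose removal leaves all times covered. Let $A$ be the final set.

*The analysis.* Fix a step $i$, and write $\rho=\rho_{t_i}$ and $N=\{u\in A:c_i(u)>0\}$. We show that $c_i(N)\le30\rho$.

Each $u\in N$ survived the scan because its removal would have uncovered some time $t_u$. All jobs chosen before step $i$ were still present at that moment. So $t_u$ was uncovered in step $i$, and $\rho_{t_u}\le\rho$. Also, $u$ relieves $t_u$, and $A\setminus\{u\}$ does not cover $t_u$.

Two jobs $u<u'$ of $N$ in the same $S$-batch have different values of $c_i$. Otherwise, $u'$ would relieve $t_u$ with the same value as $u$, and $u$ would be redundant. Each value is a power of two or equals $\rho$. Within an $S$-batch, the values therefore sum to at most three times the largest one.

We split $N$ into three parts, and we select a job $u^*$ in each nonempty part:

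- the jobs with $t_u\le t_i$, where $u^*$ maximizes $t_u$;
- the jobs with $t_i<t_u\le\ell_u$, where $u^*$ minimizes $t_u$;
- the remaining jobs, which have $t_i<t_u$ and $t_u+\rho_{t_u}\le\ell_u+h_u$, where $u^*$ minimizes $t_u+\rho_{t_u}$.

Every job $u$ of a part relieves $t'=t_{u^*}$. In the first part, $a_u<t_u\le t'$, and the second condition of (4) is inherited from $t_i$. In the other two parts, $a_u<t_i<t'$, and the second condition is inherited from $t_u$.

The part without $u^*$ does not cover $t'$, so its scores at $t'$ sum to less than $3\rho_{t'}$. Since $\rho_{t'}\le\rho$, we have $c_i(u)\le(\rho/\rho_{t'})\min\{\hat h_u,\rho_{t'}\}$. The batchwise maxima of $c_i$ over the part without $u^*$ thus sum to less than $3\rho$. The whole part contributes at most $9\rho+\rho$, and so $c_i(N)\le30\rho$.

Using (7), we conclude that
$$w(A)=\sum_i\varepsilon_ic_i(A)\le30\sum_i\varepsilon_i\rho_{t_i}\le80\sum_i\varepsilon_i\,c_i\cdot y\le80\,w\cdot y.\qquad\square$$

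**THEOREM 4.** *In polynomial time, we can either establish that no reference schedule exists or find a set $S$ with $w(S)\le104B$ and $X_S\le\gamma$ on $T'$.*

PROOF. Consider the polytope of all $y\in[0,1]^n$ that satisfy $w\cdot y\le B$ and all inequalities (6). By Lemma 5, it is nonempty if a reference schedule exists. Its inequalities have polynomial encoding length. We run the ellipsoid method (Grötschel, Lovász and Schrijver 1988) with the following routine.

Given $y$, first check the bounds and the budget. Then scan each family from its second job onwards, accumulating $y$-values. Whenever the sum reaches $1/24$, put the present job into $S$ and reset the sum. This gives $w(S)\le24B$, and the second hypothesis of Lemma 6 holds.

Check (6) for this $S$ and each overloaded time. If an inequality is violated, return it as a separating hyperplane. Otherwise, stop and output the set $S\cup A$ from Lemma 6, whose weight is at most $24B+80B$. After polynomially many calls, we have either stopped or shown that the polytope is empty. □

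### 4.4. Setup Costs and Setup Times

**THEOREM 5.** *Suppose that all release dates are zero, that setups take no time, and that every batch of family $f$, including its first, costs $w_f$. Minimizing the total cost subject to the deadlines has a polynomial-time 104-approximation algorithm.*

PROOF. The earliest-deadline order decides whether the deadlines can be met. If they can, take $T'=T$ and $\gamma(t)=t$. A regular optimal schedule, of cost $\mathrm{OPT}$, is a reference schedule whenever $B\ge\mathrm{OPT}-\sum_fw_f$. Bisection on $B$, using Theorem 4, therefore yields a set $S$ with
$$w(S)\le104\Big(\mathrm{OPT}-\sum_fw_f\Big).$$
Sequence the $S$-batches by due date. They are on time by Lemma 4, and they cost at most $w(S)+\sum_fw_f\le104\,\mathrm{OPT}$. □

When setups take time, we must control their total in every initial part of the schedule. We do so by doubling the budget as time advances.

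**THEOREM 6.** *The problem with zero release dates and arbitrary family setup times has a $(1,418)$-bound.*

PROOF. We construct a test. Let $w_f=s_f$, and let $D(t)$ be the total length of the setups that $\sigma^*$ has completed by time $t$. Let $\Phi(t)$ be the sum of $s_f$ over the families whose first job $u$ has $\ell_u+p_u\le t$. Then $\Phi(t)\le D(t)$. Put $\Delta_0=0$ and $\Delta_k=2^{k-1}$ for $k\ge1$.

We scan $T$ in increasing order and divide it into consecutive, possibly empty, blocks $T_0,T_1,\dots$. Let $k$ be the current index, initially 0, and let $\tau$ be the next time. Check that $\Phi(\tau)<\Delta_{k+1}$, and apply Theorem 4 with
$$T'=T_k\cup\{\tau\},\qquad\gamma(t)=t-\Delta_k,\qquad B=\Delta_{k+1}-1.$$
If both steps succeed, add $\tau$ to $T_k$ and store the resulting set as $S_k$. Otherwise, increase $k$ and try $\tau$ again. Reject if $\Delta_k$ exceeds $\sum_js_{f(j)}$. For an empty block, let $S_k=\emptyset$.

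We claim that $D(t)\ge\Delta_k$ whenever $t$ is in the current block or has not yet been placed. This is clear for $k=0$. If it holds for $k$, then $\sigma^*$ respects the capacities $\gamma$. Its set $U$ satisfies $w(U)\le D(\tau)$, because each member can be charged to the preceding batch of its family. A failure of either step thus implies $D(\tau)\ge\Delta_{k+1}$. This proves the claim and shows that rejection is correct.

Suppose that all of $T$ has been placed. For each nonempty block, let $t_k=\min T_k$. Replace every $u\in S_k$ with $\ell_u+p_u<t_k$ by the first job $u'$ of its family with $\ell_{u'}+p_{u'}\ge t_k$. If there is none, let $u'$ be the sentinel and simply delete $u$. Let $q$ be the immediate predecessor of $u'$. For $t\in T_k$, we have $\ell_q+p_q\le\min\{t,\ell_{u'}\}$, so (2) gives
$$\phi_u(t)\ge t-(\ell_q-P_q)=P_{u'}+t-(\ell_q+p_q)\ge\phi_{u'}(t).$$
The replacement therefore increases neither $w(S_k)$ nor the values of $X_{S_k}$ on $T_k$.

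Let $S=\bigcup_kS_k$, and sequence the $S$-batches by due date. Consider the batches that are due by a time $t\in T_k$. By Lemma 4, their processing time is at most
$$X_S(t)\le X_{S_k}(t)\le t-\Delta_k.$$
Each of them is opened by a job $u$ with $\ell_u+p_u\le t$. This job is counted in $\Phi(t)$ or belongs to $S_0\cup\dots\cup S_k$. Their total setup time is thus at most
$$(\Delta_{k+1}-1)+104\sum_{i=0}^k(\Delta_{i+1}-1)\le2\Delta_k+416\Delta_k.$$
In $I(1,418)$, all these batches end by time $t$. The schedule is on time, and Observation 1 applies. □

## 5. Limits on the Speed-up

**THEOREM 7.** *Unless P = NP, the problem with arbitrary release dates has no $(\alpha,\beta)$-bound for constants with $\alpha=1$ or $\beta<2$.*

PROOF. A $(1,\beta)$-bound would solve the NP-hard problem without setup times.

Now let $\beta<2$. In broadcast scheduling with deadlines, one page is chosen for each of the slots $1,\dots,h$. Each of $q$ requests names a page and a range $[a,b]$ of slots in which that page must be chosen. It is NP-complete to decide whether all requests can be met (Chang et al. 2011).

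Choose an integer $M$ with $2M/\beta>M+q+2$, and put $N=M+q+1$. All jobs have unit length. Each page is a family with setup time $M$. A request with range $[a,b]$ becomes a job of its page's family, with release date $(a-1)N+1$ and due date $bN$. One further family has setup time zero. It contains a *separator* with release date $tN$ and due date $tN+1$, for each $t=0,\dots,h$.

If all requests can be met, we process the page of slot $t$ between separators $t-1$ and $t$. Hence $L^*(I)\le0$, and the bound returns a schedule for $I(\alpha,\beta)$ with $L_{\max}\le0$.

Conversely, take any such schedule. At most $N+1<2M/\beta$ time units lie between two consecutive separators, so at most one page is set up there. The job of a request $[a,b]$ is processed after separator $a-1$ and before separator $b$. The pages set up between the separators therefore meet all requests. □

## 6. Conclusions

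Family setups admit polynomial-time lower bounds whose error, measured in machine capacity, is a constant factor. With release dates, both processing and setups must be accelerated, unless P = NP. With zero release dates, accelerating the setups is enough.

We have not optimized the constants or tested the algorithms, and the bounds in their present form are not meant to replace those used in branch-and-bound codes. The best constants remain unknown. We also leave open whether Theorem 6 extends to release dates when jobs may be preempted, and whether Theorem 3 extends to parallel machines.
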